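# THE BAHADUR REPRESENTATION FOR LINEAR PROCESSES WITHOUT SUMMABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We study the Bahadur remainder of sample quantiles for causal linear processes whose innovation density is bounded and has a bounded derivative. For centered innovations with four moments, we obtain Kiefer's almost sure rate $n^{-3/4}(\log\log n)^{3/4}$ at every quantile of positive density, provided that the partial sums have variance $O(n)$ and the covariances are square summable. The coefficients need not be absolutely summable. Where the marginal density is positive and has nonzero slope, these two conditions are necessary and sufficient for the remainder to be $O(n^{-3/4})$ in probability. A moment of order $\alpha\in(2,4)$ is enough if the coefficients belong to $\ell^{\alpha/2}$, and the exponent $\alpha/2$ cannot be increased.

**1. Introduction.** Consider the causal linear process

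$$X_k=\sum_{i=0}^\infty a_i\varepsilon_{k-i},\qquad a_0=1,\tag{1}$$

with i.i.d. innovations $\varepsilon_k$ that have distribution function $F_\varepsilon$ and density $f_\varepsilon$. Write $F$ and $f$ for the distribution function and the density of $X_0$, and $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. For $0<p<1$ put $\xi_p=\inf\{x:F(x)\ge p\}$ and $\xi_{n,p}=\inf\{x:F_n(x)\ge p\}$. When $f(\xi_p)>0$, the Bahadur remainder is

$$R_{n,p}=\xi_{n,p}-\xi_p-\frac{p-F_n(\xi_p)}{f(\xi_p)}.\tag{2}$$

For independent data it was first bounded by Bahadur [3]. Kiefer [16, 17] found its exact almost sure order, which is $n^{-3/4}(\log\log n)^{3/4}$ for fixed $p$ and $n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$ uniformly in $p$. We ask which linear processes retain these rates.

Mixing sequences were treated in [2], and Hesse [13] obtained a slower rate for linear processes. The result closest to ours is Theorem 1 of Wu [23]. Assuming $\mathbb E|\varepsilon_0|^\alpha<\infty$ and

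$$\sup_x\,[f_\varepsilon(x)+|f_\varepsilon'(x)|]<\infty,\tag{3}$$

he reached Kiefer's pointwise rate under the condition

$$\sum_{i\ge n}|a_i|^{\min(\alpha/q,1)}=O(\log^{-1/q}n)\quad\text{for some }q>2.\tag{4}$$

If only $\sum_i|a_i|^{\min(\alpha/2,1)}<\infty$, his bound is $n^{-3/4}(\log n)^{3/4}\log\log n$. Kulik [18] later obtained Kiefer's uniform rate. He assumed finite variance, a bounded $f_\varepsilon''$, and a decay condition which for $a_i\sim i^{-\beta}$ means $\beta>5/2$. A recent representation in probability [24] rests on summable functional dependence measures. Long-memory processes with regularly varying coefficients, for which the rates are slower, are studied in [8, 14, 23].

In [18, 23], Kiefer's rates require $\sum_i|a_i|<\infty$. We show that the relevant condition concerns the covariances $\gamma(k)=\operatorname{Cov}(X_0,X_k)$ instead:

$$\operatorname{Var}(X_1+\cdots+X_n)=O(n)\qquad\text{and}\qquad\sum_k\gamma(k)^2<\infty.\tag{5}$$

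Suppose that (3) holds and that the innovations are centered with four moments. Then (5) gives both of Kiefer's almost sure rates where the density is positive (Theorem 1). If in addition $f'(\xi_p)\ne0$, then (5) is equivalent to $R_{n,p}=O_{\mathbb P}(n^{-3/4})$ (Theorem 2). Fewer moments can be traded for faster decay of the coefficients, at a sharp exponent (Theorem 3).

Conditions like (5) are familiar for Gaussian sequences, from the central limit theorem of Breuer and Major [6] and the law of the iterated logarithm of Arcones [1]. Central limit theorems for functionals of linear processes with nonsummable coefficients appear in [11, 22]. What we need is a maximal law of the iterated logarithm for non-Gaussian innovations, with no rate of convergence in (5). We derive it from a discrete analogue of the Clark–Ocone formula. The conditional variance is controlled through a matrix of second differences, in the spirit of second-order Poincaré inequalities [7]; see [19] for a related use of derivatives in the Gaussian case. The converse uses a perturbation of the innovations that is statistically undetectable but moves the sample quantile.

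We use the following notation. Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$, $\mathbb E_k=\mathbb E(\cdot\,|\mathcal F_k)$ and $\mathcal P_k=\mathbb E_k-\mathbb E_{k-1}$. The $\mathcal L^v$ norm of a random variable is $\|\cdot\|_v$, and the $\ell^v$ norm of an array is $|\cdot|_v$; the index is omitted when $v=2$. The Schatten norm $\|A\|_{S_v}$ of a matrix is the $\ell^v$ norm of its singular values. Put $\Delta_{n,p}=\xi_{n,p}-\xi_p$ and $\ell(n)=[\log\log(n\vee16)]^{1/2}$. The positive constants $c$ and $C$ may change at each occurrence.

Section 2 states the almost sure bounds, and Section 3 the converse results. They are proved in Sections 4 and 5, respectively.

**2. Almost sure bounds.** Condition (3) is in force throughout. It implies that $f$ and $f'$ are bounded. Our moment condition is

$$\mathbb E|\varepsilon_0|^\alpha<\infty\quad\text{and}\quad\sum_{i=0}^\infty|a_i|^{\alpha/2}<\infty\quad\text{for some }0<\alpha\le4,\qquad\text{with }\mathbb E\varepsilon_0=0\text{ if }\alpha>2.\tag{6}$$

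For $\alpha=4$, the requirement on the coefficients is just the one needed for (1) to converge.

THEOREM 1. *Assume (3) and (6). If $\alpha>2$, assume also (5).*

(a) *If $f(\xi_p)>0$, there is a nonrandom $C$ such that, almost surely, $|\xi_{n,p}-\xi_p|\le C\ell(n)/\sqrt n$ for all large $n$. Moreover,*

$$R_{n,p}=O_{\rm a.s.}[n^{-3/4}(\log\log n)^{3/4}].\tag{7}$$

(b) *If $0<p_0<p_1<1$ and $\inf_{p_0\le p\le p_1}f(\xi_p)>0$, then*

$$\sup_{p_0\le p\le p_1}|R_{n,p}|=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}].\tag{8}$$

REMARK 1. The hypotheses of Theorems 1 and 2 of [23] imply (6) with $\min(\alpha,2)$ in place of $\alpha$. Thus (7) and (8) hold for all processes covered there, without the extra logarithms of his Theorems 1(b) and 2. This range $\alpha\le2$ needs little beyond Wu's method and an inequality of Cuny [9]. The substance of Theorem 1 is the range $2<\alpha\le4$.

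EXAMPLE 1. A bounded spectral density implies (5). So for centered innovations with four moments that satisfy (3), no other dependence assumption is needed. For instance, let $\varrho_0=1,\varrho_1,\ldots$ be the Rudin–Shapiro signs [20], for which $\sup_\lambda|\sum_{j<N}\varrho_je^{ij\lambda}|\le C\sqrt N$. Let $a_j=\varrho_j(j+1)^{-\beta}$ with $\beta>1/2$. Summation by parts gives

$$\sup_{N'>N}\ \sup_\lambda\Big|\sum_{N<j\le N'}a_je^{ij\lambda}\Big|\le CN^{1/2-\beta}.\tag{9}$$

Hence the spectral density is continuous, and Theorem 1 applies for every $\beta>1/2$. Condition (4) requires $\beta>1$.

**3. Necessity and sharpness.** For a process with finite variance define

$$\sigma_n^2=\operatorname{Var}(X_1+\cdots+X_n)+n\sum_{|k|<n}\gamma(k)^2.\tag{10}$$

Then $\sigma_n\ge c\sqrt n$, and $\sigma_n=o(n)$ because $\gamma(k)\to0$. Condition (5) says that $\sigma_n^2=O(n)$.

THEOREM 2. *Assume (3), (6) with $\alpha>2$, and $f(\xi_p)>0$.*

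(i) $R_{n,p}=O_{\mathbb P}(\sqrt{\sigma_n}/n+\sigma_n^2/n^2)$.

(ii) *Suppose also that $f'(\xi_p)\neq0$, and let $n^{-3/4}\le r_n\le n^{-2/3}$ for large $n$. Then*

$$R_{n,p}=O_{\mathbb P}(r_n)\quad\text{if and only if}\quad\sqrt{\sigma_n}/n=O(r_n).$$

*In particular, $R_{n,p}=O_{\mathbb P}(n^{-3/4})$ if and only if (5) holds.*

REMARK 2. Levels with $f(\xi_p)>0$ and $f'(\xi_p)\ne0$ always exist. Under (3) and (6) with $\alpha>2$, condition (5) therefore characterizes the processes for which $R_{n,p}=O_{\mathbb P}(n^{-3/4})$ at every quantile of positive density.

REMARK 3. The equivalence concerns bounds in probability. From the almost sure bound (7), Theorem 2(ii) yields only $\sigma_n^2=O[n(\log\log n)^3]$. We do not identify the limiting constants in (7) and (8).

EXAMPLE 2. Let $a_j=(j+1)^{-\beta}\cos(j\lambda)$, where $0<\lambda<\pi$ and $1/2<\beta<1$. Suppose that the innovations are centered, satisfy (3), and have a moment of order greater than $2/\beta$. Summation by parts shows that $\operatorname{Var}(X_1+\cdots+X_n)=O(n)$ and $\gamma(k)=Ck^{1-2\beta}[\cos(k\lambda)+o(1)]$. This process has cyclical long memory, yet Theorem 1 applies when $\beta>3/4$. At levels with $f(\xi_p)>0$ and $f'(\xi_p)\ne0$, the best bound in probability is $n^{-3/4}(\log n)^{1/4}$ for $\beta=3/4$, and $n^{-\beta}$ for $2/3\le\beta<3/4$.

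With fewer than four moments, (5) alone is not enough.

THEOREM 3. *Let $2<\alpha<4$ and $d>\alpha/2$. There is a process (1) with a continuous spectral density which satisfies (3), $\mathbb E\varepsilon_0=0$, $\mathbb E|\varepsilon_0|^\alpha<\infty$ and $\sum_i|a_i|^d<\infty$, and which has the following property. For some $p$ with $f(\xi_p)>0$ and some $\kappa>0$, the remainder $R_{n,p}$ is not $O_{\mathbb P}(n^{-3/4+\kappa})$.*

**4. Proof of Theorem 1.** As in [23], we split $F_n-F$ into a martingale part and a differentiable part. We condition $m$ steps back in order to gain derivatives, a device that is common in the long-memory literature.

Let $\phi$ be the characteristic function of $\varepsilon_0$. We have $2|\phi(u)|\le\int|f_\varepsilon(x)-f_\varepsilon(x+\pi/u)|\,dx$. Splitting this integral at $|x|=|u|^{1/2}$ gives $|\phi(u)|\le C(1+|u|)^{-\min(\alpha,1)/2}$. If infinitely many $a_j$ are nonzero, we can therefore fix $m$ such that

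$$\prod_{j=1}^{m-1}|\phi(a_ju)|\le C(1+|u|)^{-8}.\tag{11}$$

Otherwise fix $m$ such that $a_j=0$ for $j\ge m$. Let $Y_t=\sum_{j\ge m}a_j\varepsilon_{t-j}$, let $G$ be the distribution function of $X_t-Y_t$, and set

$$M_n(x)=\frac1n\sum_{t=1}^n[\mathbf 1_{X_t\le x}-G(x-Y_t)],\qquad N_n(x)=\frac1n\sum_{t=1}^n[G(x-Y_t)-F(x)].$$

Then $F_n-F=M_n+N_n$, and $G$ is Lipschitz. In the first case $G$ has five bounded continuous derivatives, by (11). In the second case $N_n\equiv0$.

4.1. *Auxiliary inequalities.* We use the following known results.

(A) Let $H_t=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$ be centered, with $\Theta=\sum_{j\ge0}\|\mathcal P_0H_j\|<\infty$. By [23, Proposition 1] and [9, Theorem 2.10],

$$\Big\|\sum_{t=1}^nH_t\Big\|\le\Theta\sqrt n,\qquad\mathbb E\sup_n\frac{|\sum_{t=1}^nH_t|}{\sqrt n\,\ell(n)}\le C\Theta.$$

(B) Let $Z$ be a bounded function of finitely many independent variables, and let $Z^{(r)}$ result from replacing the $r$th variable by an independent copy. The Efron–Stein inequality and [5, Theorem 2] give, for $v\ge2$,

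$$\operatorname{Var}Z\le\tfrac12\mathbb E\sum_r(Z-Z^{(r)})^2,\qquad\|(Z-\mathbb EZ)_+\|_v^2\le C_v\Big\|\sum_r(Z-Z^{(r)})_+^2\Big\|_{v/2}.$$

(C) Let $(\mathcal G_s)$ be a finite filtration, let $K_s$ be random matrices of a common size, and let $e_s$ be independent symmetric signs, independent of everything else. For $1<v<\infty$,

$$\mathbb E\Big\|\sum_se_s\mathbb E(K_s|\mathcal G_s)\Big\|_{S_4}^v\le C_v\,\mathbb E\Big\|\sum_se_sK_s\Big\|_{S_4}^v,$$

where $C_v$ depends only on $v$. This is Bourgain's extension of Stein's inequality, applied to the UMD space $S_4$; see [15, Sections 4.2 and 5.4].

(D) Let $S_k=\sum_{t\le k}d_t$, $k\le n$, be a square-integrable martingale, and let $\langle S\rangle_n$ be the sum of its conditional variances. If $|d_t|\le2$, Freedman's inequality [10] gives

$$\mathbb P\{\max_k|S_k|>C(\sqrt{vz}+z),\ \langle S\rangle_n\le v\}\le2e^{-z}.$$

Without boundedness, [4, Theorem 2.1] gives

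$$\mathbb P\Big\{|S_n|>x,\ \sum_td_t^2+\langle S\rangle_n\le v\Big\}\le2e^{-x^2/(2v)}.$$

We also use Rosenthal's inequality, and Burkholder's bound $\mathbb E|S_n|^q\le C_q\sum_t\mathbb E|d_t|^q$ for $\mathcal L^q$ martingales, $1<q\le2$; see [12]. Martingale series indexed from $-\infty$ are covered by passing to the limit.

4.2. *The martingale part.* The next lemma is a variant of Lemmas 5–7 in [23].

LEMMA 1. *For $x\in\mathbb R$, $n\delta\ge2$ and $1\le z\le\sqrt{n\delta}$,*

$$\mathbb P\Big\{\max_{k\le n}\sup_{0\le u\le\delta}k|M_k(x+u)-M_k(x)|>C\sqrt{n\delta z}\Big\}\le Ce^{-z}.\tag{12}$$

*Also, $\mathbb P\{\max_{k\le n}k|M_k(x)|>C\sqrt{nz}\}\le Ce^{-z}$ for $1\le z\le n$.*

PROOF. Along each residue class modulo $m$, the summands of $kM_k$ are bounded martingale differences. Freedman's inequality gives the second claim.

Their increments over an interval $I$ have conditional variance at most $C|I|$. Choose $j_0$ with $\sqrt{n\delta}\le2^{j_0}<2\sqrt{n\delta}$. For $0\le j\le j_0$, divide $[x,x+\delta]$ into $2^j$ equal intervals. Outside an event of probability at most $2m\sum_j2^je^{-z-2j}\le Ce^{-z}$, for all $k\le n$ and $j\le j_0$ the increments of $kM_k$ over intervals of level $j$ are at most

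$$C\big[\sqrt{n\delta2^{-j}(z+2j)}+z+2j\big]$$

in absolute value. The sum of these bounds over $j\le j_0$ is at most $C\sqrt{n\delta z}$, because $z\le\sqrt{n\delta}$. This proves (12) on the finest grid. Since $F_k$ is monotone and $G$ is Lipschitz, the remaining points add at most $Cn\delta2^{-j_0}\le C\sqrt{n\delta}$. □

4.3. *The differentiable part.* In this subsection $Y_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$ is any nonzero linear process that satisfies (6) with $b_j$ in place of $a_j$. We put $b_j=0$ for $j<0$. Here $\gamma$, $\sigma_n$ and (5) refer to $(Y_t)$. Let $g\in C^3(\mathbb R)$ satisfy $|g^{(i)}|\le1$ for $0\le i\le3$, and put

$$T_n=\sum_{t=1}^n[g(Y_t)-\mathbb Eg(Y_t)].$$

PROPOSITION 1. *The following bounds hold with constants that do not depend on $g$.*

(i) *If $\alpha>2$, then $\|T_n\|\le C\sigma_n$.*

(ii) *If $\alpha\le2$, or if $\alpha>2$ and (5) holds, then $\mathbb E\sup_n|T_n|/[\sqrt n\,\ell(n)]\le C$.*

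For $\alpha\le2$ this follows from (A), since

$$\|\mathcal P_0g(Y_j)\|\le\|g(Y_j)-g(Y_j-b_j\varepsilon_0)\|\le\|\min(2,|b_j\varepsilon_0|)\|\le C|b_j|^{\alpha/2}.$$

For the rest of the subsection let $q=\alpha/2\in(1,2]$, and rescale so that $\|\varepsilon_0\|=1$. Let $\psi(x)=\min(|x|,x^2)$, so that $\psi(x)\le|x|^q$. For $i=0,1$,

$$|g^{(i)}(y+x)-g^{(i)}(y)-xg^{(i+1)}(y)|\le2\psi(x).\tag{13}$$

For fixed $n$ define $w=(w_s)_{s\le n}$ and $Z_n$ by

$$w_s=\sum_{t=1}^nb_{t-s}\mathbb E_{s-1}g'(Y_t),\qquad Z_n=\sum_{s\le n}\varepsilon_sw_s.$$

Thus $Z_n$ is the $n$th partial sum of the stationary sequence $L_t=\sum_{s\le t}b_{t-s}\varepsilon_s\mathbb E_{s-1}g'(Y_t)$.

LEMMA 2. *The sequence $H_t=g(Y_t)-\mathbb Eg(Y_t)-L_t$ satisfies $\sum_j\|\mathcal P_0H_j\|\le C$.*

PROOF. Let $Y^\circ=Y_j-b_j\varepsilon_0$. Then $\mathcal P_0g(Y^\circ)=0$ and $\mathcal P_0[\varepsilon_0g'(Y^\circ)]=\varepsilon_0\mathbb E_{-1}g'(Y^\circ)$. Hence

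$$\mathcal P_0H_j=\mathcal P_0[g(Y_j)-g(Y^\circ)-b_j\varepsilon_0g'(Y^\circ)]+b_j\varepsilon_0\mathbb E_{-1}[g'(Y^\circ)-g'(Y_j)].$$

By (13), $\|\mathcal P_0H_j\|\le2\|\psi(b_j\varepsilon_0)\|+b_j^2\le C|b_j|^q$. □

The main step is an upper deviation bound for the Euclidean norm $|w|$. Let $\gamma_n=(\gamma(k))_{|k|<n}$, $v=q/(2q-2)\ge1$ and

$$\lambda_n^2=n^{1/2}|\gamma_n|_{4/3}^2+n^{1/q}|\gamma_n|_v.$$

Hölder's inequality gives

$$|\gamma_n|_{4/3}^2\le Cn^{1/2}|\gamma_n|^2,\qquad n^{1/q}|\gamma_n|_v\le Cn^{\max(1/q,\,3/2-1/q)}|\gamma_n|.\tag{14}$$

Since $|\gamma_n|\ge\gamma(0)>0$, it follows that $\lambda_n\le C\sigma_n$.

LEMMA 3. *We have $\mathbb E|w|^2\le C\sigma_n^2$ and $\|(|w|-\mathbb E|w|)_+\|_\alpha\le C\lambda_n$.*

PROOF. The constants below depend on $b$ only through an upper bound for $|b|_q$ and a lower bound for $\gamma(0)$. For fixed $n$, the map $b\mapsto w$ is continuous from $\ell^2$ to $\mathcal L^2(\ell^2)$, and $\sigma_n$ and $\lambda_n$ are continuous in $b$. By truncation and Fatou's lemma, we may therefore assume that $b$ has finite support. The indices $r,s$ then range over a finite interval, while $1\le t,u\le n$.

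Let $(\varepsilon_r')$ be an independent copy of $(\varepsilon_r)$. A superscript $(r)$ indicates that $\varepsilon_r$ has been replaced by $\varepsilon_r'$. Define the matrices

$$A=(b_{t-s})_{t,s},\qquad\Gamma=AA^\top=(\gamma(t-u))_{t,u},\qquad J=(g'(Y_t)-g'(Y_t^{(r)}))_{t,r},$$

$$K=J^\top A,\qquad\widehat K=(w_s-w_s^{(r)})_{r,s}.$$

With $\mathcal G_s=\sigma(\varepsilon_r,\varepsilon_r':r<s)$ we have $\widehat K_{rs}=\mathbb E(K_{rs}|\mathcal G_s)$; both sides vanish when $r\ge s$. Since $|\mathbb Ew|\le\|Y_1+\cdots+Y_n\|$, (B) and Jensen's inequality give

$$\mathbb E|w|^2\le\sigma_n^2+\mathbb E\|K\|_{S_2}^2.\tag{15}$$

If $w\ne0$, then $|w|-|w^{(r)}|\le(\widehat Kw)_r/|w|$. Consequently $\sum_r(|w|-|w^{(r)}|)_+^2\le\|\widehat K\|_{S_4}^2$. Apply (B), and then (C) with $K_s$ equal to the matrix that keeps only column $s$ of $K$. Changing the signs of columns does not affect Schatten norms, so we obtain

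$$\|(|w|-\mathbb E|w|)_+\|_\alpha^2\le C\,\big\|\,\|K\|_{S_4}^2\big\|_q.\tag{16}$$

It remains to bound $K$. Let $W=\operatorname{diag}(g''(Y_t))$, $D_r=\varepsilon_r-\varepsilon_r'$ and $D=\operatorname{diag}(D_r)$. By (13), $J=WAD+E$ with $|E_{tr}|\le2\psi(b_{t-r}D_r)$. In the positive semidefinite order,

$$JJ^\top\preceq4W\Gamma W+B,\qquad\text{where }B=2W(AD^2A^\top-2\Gamma)W+2EE^\top.$$

Therefore

$$0\preceq K^\top K\preceq4(A^\top WA)^2+A^\top BA.\tag{17}$$

The entries of $B$ are dominated by sums of independent variables:

$$|B_{tu}|\le2\Big|\sum_rb_{t-r}b_{u-r}(D_r^2-2)\Big|+8\sum_r\psi(b_{t-r}D_r)\psi(b_{u-r}D_r).$$

Let $\pi(k)=(\sum_j|b_jb_{j+k}|^q)^{1/q}$, so that $|\pi|\le|\pi|_q=|b|_q^2$. Since $D_r^2\in\mathcal L^q$ and $\psi(x)\le|x|$, Burkholder's bound shows that the first sum and the centered second sum have $\mathcal L^q$ norm at most $C\pi(t-u)$. Since $\psi(x)\le|x|^q$, the mean of the second sum is at most $C\pi(t-u)^q\le C\pi(t-u)$. Thus

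$$\|B_{tu}\|_q\le C\pi(t-u),\qquad\mathbb E|B|_q^q\le Cn.\tag{18}$$

Hölder's inequality for Schatten norms gives $\|A^\top WA\|_{S_k}\le\|\Gamma\|_{S_k}$ for $k=2,4$. Taking traces in (17), we find

$$\mathbb E\|K\|_{S_2}^2\le4\|\Gamma\|_{S_2}^2+C\sum_{t,u}\pi(t-u)|\gamma(t-u)|\le4n|\gamma_n|^2+Cn|\gamma_n|\le C\sigma_n^2.$$

Together with (15), this proves the first claim.

Taking $S_2$ norms in (17) gives $\|K\|_{S_4}^2\le4\|\Gamma\|_{S_4}^2+\|A^\top BA\|_{S_2}$. By Young's convolution inequality on $\mathbb Z$,

$$\|\Gamma\|_{S_4}^4=\|\Gamma^2\|_{S_2}^2\le n|\gamma_n|_{4/3}^4.$$

Since $2/q+1/v=2$, Young's inequality on $\mathbb Z^2$ gives

$$\|A^\top BA\|_{S_2}^2=\sum_{t,u,t',u'}B_{tu}B_{t'u'}\gamma(t-t')\gamma(u-u')\le|B|_q^2\,|\gamma_n|_v^2.$$

The second claim now follows from (16) and (18). □

LEMMA 4. *Assume (5). There are $y_0$ and numbers $\eta_n\ge0$, not depending on $g$, such that $\sum_k\eta_{2^k}<\infty$ and*

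$$\mathbb P(|Z_n|>xy\sqrt n)\le2e^{-x^2/6}+C\eta_ny^{-\alpha},\qquad x>0,\ y\ge y_0.\tag{19}$$

PROOF. Let $\mu_n=\sup_s\sum_{t=1}^n|b_{t-s}|$, which bounds every $|w_s|$, and put

$$\eta_n=(\lambda_n^2/n)^q+(\mu_n/\sqrt n)^{\alpha-2}.$$

The sum of the squared increments and the conditional variances of the martingale $\sum_s\varepsilon_sw_s$ is

$$Q=2|w|^2+\sum_s(\varepsilon_s^2-1)w_s^2.$$

By Lemma 3 and (5), there is $y_0$ such that $\mathbb P(|w|>y\sqrt n)\le C\lambda_n^\alpha(y\sqrt n)^{-\alpha}$ for $y\ge y_0$. By Burkholder's bound,

$$\mathbb E\Big|\sum_s(\varepsilon_s^2-1)w_s^2\Big|^q\le C\sum_s\mathbb E|w_s|^\alpha\le Cn\mu_n^{\alpha-2}.$$

Hence $\mathbb P(Q>3ny^2)\le C\eta_ny^{-\alpha}$, and (D) gives (19).

To prove summability, we use the following form of Hardy's inequality. If $(x_i)_{i\ge0}\in\ell^2$ and $1\le u<2$, then

$$\sum_{k\ge0}\Big[2^{k(1/2-1/u)}\Big(\sum_{i<2^k}|x_i|^u\Big)^{1/u}\Big]^2<\infty.\tag{20}$$

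Indeed, let $c_j$ be the $\ell^2$ norm of $x$ on $\lfloor2^{j-1}\rfloor\le i<2^j$. The bracket is at most $\sum_{j\le k}2^{-(k-j)(1/u-1/2)}c_j$, which is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence.

By (20) with $u=4/3$, the term $n^{-1/2}|\gamma_n|_{4/3}^2$ of $\lambda_n^2/n$ is summable along $n=2^k$, and so is its $q$th power. If $q<2$, the other two contributions to $\eta_n$ are bounded by negative powers of $n$, by (14) and $\mu_n\le|b|_qn^{1-1/q}$. If $q=2$, they are $|\gamma_n|_1^2/n$ and $\mu_n^2/n$. In that case apply (20) with $u=1$ to $\gamma$ and to the decreasing rearrangement of $(|b_j|)$. □

PROOF OF PROPOSITION 1. By Lemma 2 and (A), it is enough to consider $Z_n$ in place of $T_n$. Part (i) follows from $\|Z_n\|^2=\mathbb E|w|^2$ and Lemma 3.

For (ii), fix $1/\alpha<\vartheta<1/2$ and let $z$ be large. For $0\le j\le k$, divide $\{1,\ldots,2^k\}$ into $2^j$ blocks of length $2^{k-j}$. Apply (19) to the sum of the $L_t$ over each block, with

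$$y=z2^{\vartheta j},\qquad x=z\sqrt{(j+1)\log(k+3)}.$$

The probability that any of these sums exceeds its threshold is at most

$$\sum_{k\ge0}\sum_{j=0}^k2^j\Big[2(k+3)^{-z^2(j+1)/6}+C\eta_{2^{k-j}}z^{-\alpha}2^{-\alpha\vartheta j}\Big]\le Cz^{-\alpha}.$$

If $2^{k-1}<n\le2^k$, then $\{1,\ldots,n\}$ is a disjoint union of such blocks, with at most one for each $j$. Outside the exceptional event we thus have, for every $n$,

$$|Z_n|\le z^22^{k/2}\sqrt{\log(k+3)}\sum_{j\ge0}\sqrt{j+1}\,2^{(\vartheta-1/2)j}\le Cz^2\sqrt n\,\ell(n).$$

So $\sup_n|Z_n|/[\sqrt n\,\ell(n)]$ exceeds $t$ with probability at most $Ct^{-\alpha/2}$. This tail is integrable because $\alpha>2$. □

4.4. *Completion of the proof.* Return to $Y_t=\sum_{j\ge m}a_j\varepsilon_{t-j}$. If $\alpha>2$, the partial sums of $X$ and $Y$ differ by $O(\sqrt n)$ in $\mathcal L^2$. Their covariances differ by $\|\varepsilon_0\|^2\sum_{j<m}a_ja_{j+|k|}$, which is square summable in $k$. Unless $Y=0$, the quantities (10) for $X$ and for $Y$ are therefore of the same order.

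PROOF OF THEOREM 1. Choose $[l,u]$ on which $f$ is bounded away from zero and whose interior contains $\xi_p$ in case (a), or $[\xi_{p_0},\xi_{p_1}]$ in case (b). In case (b) this is possible because every $x\in[\xi_{p_0},\xi_{p_1}]$ equals $\xi_{F(x)}$, by the continuity of $f$ and its positivity at $\xi_{F(x)}$.

If $Y\ne0$, apply Proposition 1(ii) to $g(y)=cG^{(i)}(x-y)$ for $i=0,1,2$. The bound is uniform in $x$. For $i=0,1$ we have

$$\sup_{[l,u]}|N_n^{(i)}|\le|N_n^{(i)}(l)|+\int_l^u|N_n^{(i+1)}(x)|\,dx,\tag{21}$$

so Fubini's theorem yields $\sup_{[l,u]}(|N_n|+|N_n'|)=O_{\rm a.s.}[\ell(n)/\sqrt n]$. This is trivial if $Y=0$. Lemma 1 with $n=2^k$, $\delta=u-l$ and $z=2\log k$ gives the same bound for $\sup_{[l,u]}|M_n|$, by the Borel–Cantelli lemma. Thus

$$\limsup_{n\to\infty}\frac{\sqrt n}{\ell(n)}\sup_{[l,u]}|F_n-F|<\infty\quad\text{almost surely}.$$

This upper limit is shift invariant, hence constant. By monotonicity, $|\Delta_{n,p}|\le C\ell(n)/\sqrt n$ for all large $n$, uniformly over the levels considered.

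There are almost surely no ties, since $X_t$ has a conditional density given $\mathcal F_{t-1}$. So $|F_n(\xi_{n,p})-p|\le1/n$. Expanding $F$ about $\xi_p$, we obtain, whenever $\xi_{n,p}\in[l,u]$,

$$f(\xi_p)|R_{n,p}|\le|M_n(\xi_{n,p})-M_n(\xi_p)|+|\Delta_{n,p}|\sup_{[l,u]}|N_n'|+C\Delta_{n,p}^2+\frac1n.\tag{22}$$

The last three terms are $O_{\rm a.s.}[\ell(n)^2/n]$.

For the first term use (12) with $n=2^k$ and $\delta=C\ell(2^k)2^{-k/2}$, where $C$ is large. In case (a), take the interval of length $\delta$ centered at $\xi_p$, and $z=2\log k$. In case (b), cover $[l,u]$ by $O(1/\delta)$ intervals of length $\delta$ that overlap by half their length, and take $z=2k$. In both cases the exceptional probabilities are summable in $k$. The resulting bound $O(\sqrt{\delta z/2^k})$ gives (7) and (8), respectively. □

**5. Proofs of Theorems 2 and 3.** We first show that $N_n$ can be as large as $\sigma_n/n$. We then show that a small remainder forces a small quantile error.

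5.1. *A lower bound for the differentiable part.*

LEMMA 5. *In the setting of Section 4.3, suppose that $\alpha>2$, $\mathbb Eg'(Y_0)\ne0$ and $\mathbb Eg''(Y_0)\neq0$. There is $c>0$ such that $\mathbb P(|T_n|\ge c\sigma_n)\ge c$ whenever $\sigma_n^2/n$ is sufficiently large.*

PROOF. By Bessel's inequality,

$$\|Z_n\|^2=\sum_s\mathbb Ew_s^2\ge[\mathbb Eg'(Y_0)]^2\,\|Y_1+\cdots+Y_n\|^2+\sum_{r<s}[\mathbb E(\varepsilon_rw_s)]^2.\tag{23}$$

Let $d_j=\mathbb E[\varepsilon_0g'(Y_j)]-b_j\mathbb Eg''(Y_0)$. Expanding about $Y_j-b_j\varepsilon_0$ by (13) gives

$$|d_j|\le2|b_j|^q\,\mathbb E|\varepsilon_0|^{1+q}+b_j^2,$$

so $|d|_1<\infty$. Let $A=(b_{t-s})$ and $\widetilde A=(d_{t-s})$, with rows $1\le t\le n$ and columns $s\le n$. For $r<s$,

$$\mathbb E(\varepsilon_rw_s)=\mathbb Eg''(Y_0)\,(A^\top A)_{rs}+(\widetilde A^\top A)_{rs}.$$

Here $\|\widetilde A^\top A\|_{S_2}\le|d|_1\|A\|_{S_2}\le C\sqrt n$. The squares of the diagonal entries of $A^\top A$ sum to at most $n\gamma(0)^2$.

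Write $\Gamma_n=AA^\top$, so that $\|A^\top A\|_{S_2}=\|\Gamma_n\|_{S_2}$. For sample size $2n$, the matrix $A^\top A$ is the sum of two shifted copies of the one for sample size $n$. Hence

$$n|\gamma_n|^2\le\|\Gamma_{2n}\|_{S_2}^2\le4\|\Gamma_n\|_{S_2}^2.$$

As $A^\top A$ is symmetric, (23) now gives $\|Z_n\|\ge c\sigma_n-C\sqrt n$.

On the other hand, Rosenthal's inequality and Lemma 3 give $\|Z_n\|_\alpha\le C\|\,|w|\,\|_\alpha\le C\sigma_n$. Since $\alpha>2$, Hölder's inequality implies $\mathbb P(|Z_n|\ge c\sigma_n)\ge c$ when $\sigma_n^2/n$ is large. Finally, $\|T_n-Z_n\|\le C\sqrt n$ by Lemma 2 and (A). □

5.2. *Perturbing the innovations.* In the next lemma, $n$ may be restricted to a subsequence.

LEMMA 6. *Assume (3), $\mathbb E\varepsilon_0=0$, $\mathbb E\varepsilon_0^2<\infty$ and $\sum_ia_i^2<\infty$, with infinitely many $a_i\ne0$. Suppose that $f(\xi_p)>0$ and $R_{n,p}=O_{\mathbb P}(r_n)$, where $r_n\ge n^{-3/4}$. If*

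$$n^{-1/2}\le h_n\le\min(\delta_n,n^{-1/8}),\qquad\delta_n\to0,\qquad nr_n^2\delta_n/h_n^2\to0,$$

*then $\mathbb P(h_n\le|\Delta_{n,p}|\le\delta_n)\to0$.*

PROOF. Write $\xi=\xi_p$, $h=h_n$, $\delta=\delta_n$ and $V_t=X_t-\varepsilon_t$. Fix $m$ as in (11). Choose $\tau=\tau_n$ with $r_n=o(\tau)$ and $n\tau^2\delta/h^2\to0$. Then $\tau/h\to0$, because $n\delta\ge1$.

Since $f(\xi)=\mathbb Ef_\varepsilon(\xi-V_0)>0$, there is a smooth function $0\le\rho\le1$, compactly supported in $\{f_\varepsilon>0\}$, such that $c_0=\mathbb E(\rho f_\varepsilon)(\xi-V_0)>0$. Let $\omega(x)=[\sin(x/4)/(x/4)]^2$, which is the characteristic function of a law on $[-1/2,1/2]$. For fixed $\theta\in[1,2]$ put

$$\chi(x)=\chi_\theta(x)=\omega\Big(\frac{x-\xi}\delta\Big)\sin\frac{\theta(x-\xi)}h.$$

Then $|\chi|\le1$, $|\chi'|\le C/h$, $\int\chi^2\le C\delta$ and $\int(\chi')^2\le C\delta/h^2$. Moreover, $\chi$ is the Fourier transform of a measure of total variation at most one, supported in $\{|u|\ge1/(2h)\}$.

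For $1\le t\le n$ set

$$\zeta_t=\rho(\varepsilon_t)\chi(X_t),\qquad\tilde\varepsilon_t=\varepsilon_t+\tau\zeta_t,$$

and let $\tilde\varepsilon_t=\varepsilon_t$ for $t\le0$. A tilde marks sample quantities computed from these innovations. Thus

$$\tilde X_t=X_t+\tau\zeta_t+\tau U_t,\qquad U_t=\sum_{j=1}^{t-1}a_j\zeta_{t-j}.$$

*Step 1: the two laws are close.* Given $\mathcal F_{t-1}$, we have $\tilde\varepsilon_t=\Psi_t(\varepsilon_t)$, where $\Psi_t(u)=u+\tau\rho(u)\chi(u+V_t)$. For large $n$, $|\Psi_t'-1|\le1/2$. So $\Psi_t$ is an increasing bijection which fixes every point outside $\operatorname{supp}\rho$. By induction, $(\tilde\varepsilon_s)_{s\le t}$ generates $\mathcal F_t$.

The conditional density $\tilde f_t$ of $\tilde\varepsilon_t$ satisfies $\tilde f_t(\Psi_t(u))=f_\varepsilon(u)/\Psi_t'(u)$. By (3),

$$|\tilde f_t-f_\varepsilon|(\Psi_t(u))\le C\tau(|\chi|+|\chi'|)(u+V_t)\,\mathbf 1_{u\in\operatorname{supp}\rho}.$$

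Since $f_\varepsilon$ is bounded below on $\operatorname{supp}\rho$, we get $\int(\tilde f_t-f_\varepsilon)^2/f_\varepsilon\le C\tau^2\delta/h^2$. By the chain rule, the relative entropy of $(\tilde\varepsilon_t)_{t\le n}$ with respect to $(\varepsilon_t)_{t\le n}$ is at most $Cn\tau^2\delta/h^2\to0$. By Pinsker's inequality, the total variation distance tends to zero. Therefore

$$R_{n,p}=o_{\mathbb P}(\tau),\qquad\tilde R_{n,p}=o_{\mathbb P}(\tau).\tag{24}$$

*Step 2: the effect on later observations is small.* We have $\|\zeta_t\|^2\le C\delta$. Integrating out $\varepsilon_{t-1},\ldots,\varepsilon_{t-m+1}$ in the Fourier representation of $\chi$ and using (11), we get $|\mathbb E_{t-m}\zeta_t|\le Ch^8\le C/n$. The variables $\zeta_t-\mathbb E_{t-m}\zeta_t$ are orthogonal at lags of at least $m$. Hence

$$\|U_t\|\le C\sqrt\delta+\frac Cn\sum_{j<n}|a_j|\le C\sqrt\delta.$$

In particular, $\bar U=n^{-1}\sum_{t=1}^n|U_t|=o_{\mathbb P}(1)$.

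*Step 3: the change in the empirical distribution function.* The map $\Psi_t^{-1}$ is $2$-Lipschitz, and

$$\Psi_t^{-1}(x-V_t)=x-V_t-\tau\rho(x-V_t)\chi(x)+O(\tau^2/h).$$

Also, $\mathbb P(\tilde X_t\le y|\mathcal F_{t-1})=F_\varepsilon(\Psi_t^{-1}(y-V_t-\tau U_t))$. So, uniformly in $x$ and $y$,

$$\mathbb E_{t-1}(\mathbf 1_{\tilde X_t\le y}-\mathbf 1_{X_t\le x})=-\tau\chi(x)(\rho f_\varepsilon)(x-V_t)+O(|y-x|+\tau|U_t|+\tau^2/h).\tag{25}$$

Given $\mathcal F_{t-1}$, the two events in (25) are nested half-lines in $\varepsilon_t$. The conditional variance of the difference of their indicators is thus at most the absolute value of (25). If $|y-x|\le2\tau$ and $\bar U\le1$, these variances sum to at most $Cn\tau$.

Apply Freedman's inequality with $z=3\log n$ to the $O(n^2)$ pairs $x,y\in n^{-1}\mathbb Z\cap[\xi-2,\xi+2]$ with $|y-x|\le2\tau$. With probability tending to one, all the corresponding martingales are $O(\sqrt{n\tau\log n})=o(n\tau)$. Monotonicity extends this bound to points between grid points at a cost of $O(1)$, because both conditional distribution functions are Lipschitz. Put $c_n(x)=n^{-1}\sum_{t=1}^n(\rho f_\varepsilon)(x-V_t)$. We conclude that

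$$\tilde F_n(y)-F_n(x)=-\tau\chi(x)c_n(x)+O(|y-x|)+o_{\mathbb P}(\tau),\tag{26}$$

uniformly for $|x-\xi|\le1$ and $|y-x|\le\tau$.

*Step 4: conclusion.* Since $\chi(\xi)=0$, (26) gives $\tilde F_n(\xi)-F_n(\xi)=o_{\mathbb P}(\tau)$. By (2) and (24), it follows that $\tilde\xi_{n,p}-\xi_{n,p}=o_{\mathbb P}(\tau)$. The ergodic theorem gives $\xi_{n,p}\to\xi$ and $c_n(\xi)\to c_0$. The functions $c_n$ are uniformly Lipschitz, so $c_n(\xi_{n,p})\to c_0>0$.

Now take $x=\xi_{n,p}$ and $y=\tilde\xi_{n,p}$ in (26). Neither sample has ties, so the left side is zero. Hence $\chi_\theta(\xi_{n,p})\to0$ in probability for every $\theta$, and by bounded convergence

$$\mathbb E\int_1^2\chi_\theta(\xi_{n,p})^2\,d\theta\to0.$$

On the event $h\le|\Delta_{n,p}|\le\delta$, the integral is at least $\frac14\inf_{|z|\ge1}\int_1^2\sin^2(\theta z)\,d\theta>0$. The lemma follows. □

5.3. *Proofs.*

PROOF OF THEOREM 2. (i) Let $s_n=\sigma_n/n$, so that $cn^{-1/2}\le s_n\to0$. Take $[l,u]$ as in Section 4.4. Proposition 1(i), (21) and Lemma 1 give

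$$\sup_{[l,u]}(|M_n|+|N_n|+|N_n'|)=O_{\mathbb P}(s_n).$$

Hence $\Delta_{n,p}=O_{\mathbb P}(s_n)$. By (12), the first term on the right of (22) is $O_{\mathbb P}(\sqrt{s_n/n})$. The other terms are $O_{\mathbb P}(s_n^2)$.

(ii) If $\sqrt{\sigma_n}/n=O(r_n)$, then $s_n^2=O(n^2r_n^4)=O(r_n)$, and (i) applies.

Conversely, suppose that $R_{n,p}=O_{\mathbb P}(r_n)$ and that $s_n/(nr_n^2)\to\infty$ along a subsequence. Along it $\sigma_n^2/n\to\infty$, so infinitely many $a_i$ are nonzero. Let $g(y)=cG(\xi_p-y)$. Then $\mathbb Eg'(Y_0)=-cf(\xi_p)\ne0$ and $\mathbb Eg''(Y_0)=cf'(\xi_p)\ne0$. By Lemma 5, $|N_n(\xi_p)|\ge cs_n$ with probability at least $c$. Both $M_n(\xi_p)$ and $R_{n,p}$ are $o_{\mathbb P}(s_n)$, and $\Delta_{n,p}=O_{\mathbb P}(s_n)$. By (2), there are $0<c_1<C_1$ such that, along the subsequence,

$$\liminf\mathbb P(c_1s_n\le|\Delta_{n,p}|\le C_1s_n)>0.$$

Take $\delta_n=C_1s_n$ and $h_n=\min(c_1s_n,n^{-1/8})$. Then

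$$nr_n^2\delta_n/h_n^2\le C\max(nr_n^2/s_n,\ n^{-1/12})\to0,$$

which contradicts Lemma 6. □

The next proof uses the effect of a single large innovation. The same mechanism underlies the stable limits found by Surgailis [21] for moving averages with finite variance.

PROOF OF THEOREM 3. Choose $\max(1/2,1/d)<\beta<2/\alpha$ and $\alpha<\nu<2/\beta$. Let $\varepsilon_0$ have Student's distribution with $\nu$ degrees of freedom, and let $a_j=\varrho_j(j+1)^{-\beta}$ as in Example 1. This process satisfies all the stated hypotheses. Moreover, $f>0$ everywhere and $f''$ is bounded. Put

$$\Lambda_\xi(x)=\frac{F(\xi+x)+F(\xi-x)}2-F(\xi),\qquad I(\xi)=\int_0^\infty\Lambda_\xi(t^{-\beta})\,dt.$$

Both $\Lambda_\xi(x)$ and its derivative in $\xi$ are $O[\min(1,x^2)]$. At a global maximum of $f$ we have $I'<0$. We can therefore fix $\xi$ with $I(\xi)\ne0$. Let $p=F(\xi)$, and define

$$J=n^{1/(\nu\beta)}=n^{1/2+6\kappa}.$$

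Since $1<\nu\beta<2$, we have $0<\kappa<1/12$.

Suppose that $R_{n,p}=O_{\mathbb P}(n^{-3/4+\kappa})$. Lemma 6 applies with $h_n=n^{-u}$ and $\delta_n=n^{-u+\kappa}$ for each $u\in[1/8,\,1/2-4\kappa]$. It also applies with $h_n=n^{-1/8}$ and $\delta_n\to0$ arbitrarily slowly. Finitely many of these ranges, together with $\Delta_{n,p}\to0$, show that $\Delta_{n,p}=O_{\mathbb P}(n^{-1/2+4\kappa})$. By (2), $n[F_n(\xi)-p]=o_{\mathbb P}(J)$. Let $V_t=X_t-\varepsilon_t$ and $g(y)=F_\varepsilon(\xi-y)$. Subtracting a martingale of order $\sqrt n$, we get

$$\sum_{t=1}^n[g(V_t)-p]=o_{\mathbb P}(J).\tag{27}$$

Choose $s$ uniformly from $\{1,\ldots,\lfloor n/2\rfloor\}$, and choose $\zeta$ from the law of $\varepsilon_0$ conditioned on $[J^\beta,2J^\beta]$. Take them independent of each other and of the innovations. Replace $\varepsilon_s$ by $\zeta$. The law of the new sequence has density $N/\mathbb EN$ with respect to the original law, where $N$ counts the indices $1\le t\le n/2$ with $\varepsilon_t\in[J^\beta,2J^\beta]$. Since $J^\beta=n^{1/\nu}$, the binomial variable $N$ has mean bounded away from zero. The density is thus bounded in $\mathcal L^2$, and (27) also holds for the new sequence.

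Subtract the two versions of (27). Because $|\varepsilon_s|\sum_{j\le n}|a_j|=o_{\mathbb P}(J)$, we obtain

$$\sum_{j=1}^{n-s}[g(V_{s+j}+a_j\zeta)-g(V_{s+j})]=o_{\mathbb P}(J).\tag{28}$$

We now evaluate this sum conditionally on $(s,\zeta)$. Fix a large $K$. By Taylor's formula, the terms with $j>KJ$ contribute

$$\zeta\sum_{KJ<j\le n-s}a_jg'(V_{s+j})+O(K^{1-2\beta}J).$$

The first expression has $\mathcal L^2$ norm $O(\sqrt J)$, by (9) and the spectral representation of the bounded stationary sequence $g'(V_t)$.

The terms with $j\le KJ$ have total variance $o(J^2)$, because

$$\sup_{x,y}|\operatorname{Cov}(g(V_0+x),g(V_k+y))|\le C\|\mathbb E_0V_k\|\to0.$$

With $x_j=\zeta(j+1)^{-\beta}$, their total mean is

$$\sum_{j\le KJ}\Lambda_\xi(x_j)-\frac12\sum_{j\le KJ}\varrho_j[F(\xi+x_j)-F(\xi-x_j)].$$

The bracket is bounded and monotone in $j$, so summation by parts bounds the second sum by $C\sqrt{KJ}$. The first is a Riemann sum, equal to $\zeta^{1/\beta}I(\xi)+O(K^{1-2\beta}J)+o(J)$.

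Thus the left side of (28) equals

$$\zeta^{1/\beta}I(\xi)+O(K^{1-2\beta}J)+o_{\mathbb P}(J),$$

where the constant in the $O$ term does not depend on $K$. Since $\zeta^{1/\beta}\ge J$ and $I(\xi)\ne0$, this contradicts (28) for large $K$. □
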